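# The Optimal Privacy Budget of Additive Perturbations in Distributed Learning with Unbounded Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much differential privacy can be obtained by adding noise to the messages of a diffusion strategy when the gradients are neither bounded nor clipped. The noise may have any data-independent joint distribution over edges and time. For quadratic risks, the smallest privacy budget after $i$ iterations has order
$$\Delta\Big(1/\sigma+\min\big\{i,\sqrt{\ln(1/\eta)}\big\}\Big),$$
where $\Delta$ is the adjacency radius, $\sigma^2$ is the excess mean-square error, and $\eta$ is the failure probability. Linear growth in $i$ is therefore unavoidable for pure privacy, but any positive failure probability removes the dependence on the horizon. The optimum is attained by noise generated from a product of random filters. In dimension two or more, the infinite-horizon term $\Delta\sqrt{\ln(1/\eta)}$ persists at every finite noise power.

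## I. Introduction

Agents that learn over a network reveal information about their data through the estimates they exchange. A common defence is to add noise to these estimates and to certify differential privacy [2]. Such certificates usually rest on a uniform bound on the gradients [3], which excludes even least-squares problems.

Rizk, Vlaski, and Sayed [1] study message perturbation without this bound. They control the sensitivity with Markov's inequality. For a fixed step-size and noise power, their budget has order $i/\sqrt\eta$ after $i$ iterations, with failure probability $\eta$. Building on [4], they also show that correlating the noise across the graph reduces its effect on performance. This raises the question of how far one can go by choosing the joint distribution of the noise optimally.

Several works bear on this question. Noise correlated across agents [5] or across time [6] improves accuracy when the sensitivity is bounded. Finite budgets over an infinite horizon are known when adjacent risks differ by an affine function [7], which leaves the Hessians unprotected. They are also known for quadratic control weights, using a vanishing gain and state-dependent noise [8]. The guarantees without clipping in [9] concern a single released iterate.

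On the negative side, the closest result is due to Nozari, Tallapragada, and Cortés [10]. They show that vanishing Laplacian or Gaussian message noise cannot give pure privacy over an infinite horizon for asymptotically stable dynamics. That result gives no rate, and it covers neither general noise nor positive failure probabilities. Terms that do not decrease with the noise scale appear in upper bounds for objective perturbation [11] and for graph filters with Gaussian inputs [12]. We are not aware of a lower bound showing that such terms are necessary for every noise distribution.

In this work, we find the optimal budget over all additive schemes for quadratic risks, up to constant factors. We first construct noise that protects the entire infinite trajectory, Hessians included, with a constant step-size and bounded error. It replaces $i/\sqrt\eta$ by $\min\{i,\sqrt{\ln(1/\eta)}\}$. We then show that no additive scheme does better. Finally, we show that the optimal pure budget grows linearly over the full class of smooth strongly convex risks.

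The proofs borrow several ideas. Norm-based noise and packing arguments come from [13], and the use of heavy tails to hide changes of scale comes from [14]. Our random filter is a quantitative relative of quasi-invariant measures on loop groups [15], and it is built with shrinking radii as in Moser's iteration [16]. The bound that is independent of the noise power uses contraction of directions, in the spirit of Furstenberg [17].

## II. Problem Setup

We consider $P\ge2$ agents that seek the minimizer of $\frac1P\sum_pJ_p(w)$ over $w\in\mathbb R^M$. Agent $p$ assigns weight $a_{mp}\ge0$ to agent $m$, with $\sum_ma_{mp}=1$. The graph of $A=[a_{mp}]$ is strongly connected.

### A. Modeling Conditions

We fix $0<\nu<\delta$ and a step-size $0<\mu<1/\delta$.

**Assumption 1 (Quadratic risks).** Each risk has the form
$$J_p(w)=\tfrac12w^{\mathsf T}H_pw-r_p^{\mathsf T}w,\qquad \nu I\le H_p\le\delta I,\qquad\|r_p\|\le1.\tag{1}$$

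These risks satisfy the convexity, smoothness, and model drift conditions of [1]. We use exact gradients. Our lower bounds therefore extend to any wider class of risks or gradient approximations that contains this case.

**Definition 1 (Adjacency).** Let $0<\Delta\le1$. Two collections of risks are adjacent if they differ at one agent $p$ only, and
$$\|\nabla J_p(w)-\nabla J_p'(w)\|\le\Delta(1+\|w\|)\quad\text{for all }w.\tag{2}$$

Under (1), this means $\|H_p-H_p'\|\le\Delta$ and $\|r_p-r_p'\|\le\Delta$. For example, in regularized least squares with bounded samples, replacing one sample gives a $\Delta$ inversely proportional to the local sample size. Replacing a whole dataset takes a constant number of steps with $\Delta=1$.

Throughout, $c$ and $C$ denote positive constants that depend only on $(A,M,\mu,\nu,\delta)$ and may change between occurrences.

## III. Distributed Learning with Additive Noise

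### A. Privacy and Performance

Starting from $w_{p,0}=0$, the privatized adapt-then-combine strategy is
$$\psi_{p,i}=w_{p,i-1}-\mu\nabla J_p(w_{p,i-1}),\qquad y_{mp,i}=\psi_{m,i}+g_{mp,i},\qquad w_{p,i}=\sum_ma_{mp}\,y_{mp,i}.\tag{3}$$

An *additive scheme* is any joint distribution for $\{g_{mp,i}\}$ that does not depend on the risks. The random, graph-homomorphic, and local graph-homomorphic perturbations of [1] are all additive schemes. In a *broadcast scheme*, $g_{mp,i}=g_{m,i}$ for every $p$, including $p=m$.

The *record* at horizon $i\le\infty$ consists of all $y_{mp,j}$ with $j\le i$, including the terms with $m=p$. It determines the trajectory of the models. For a broadcast scheme, it is exactly what an eavesdropper on the links sees.

**Definition 2 ($(\epsilon,\eta)$-Differential privacy).** An observation is $(\epsilon,\eta)$-private if its versions $O$ and $O'$ under any adjacent risks satisfy
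$$\mathbb P(O'\in\mathcal E)\le e^\epsilon\,\mathbb P(O\in\mathcal E)+\eta\quad\text{for all events }\mathcal E.\tag{4}$$
The case $\eta=0$ is called pure privacy.

Let $\bar w_{p,j}$ denote the iterates without noise. A scheme has *excess error* at most $\sigma^2$ up to horizon $i$ if
$$\mathbb E\|w_{p,j}-\bar w_{p,j}\|^2\le\sigma^2\tag{5}$$
for all admissible risks, all $p$, and all $j\le i$. For zero-mean noise and quadratic risks, the left side is exactly the increase in mean-square error caused by the noise.

We write $\epsilon^\star(i,\eta,\sigma)$ for the infimum of all $\epsilon$ for which some additive scheme satisfies (5) and has an $(\epsilon,\eta)$-private record. We also define the effective horizon
$$i_\eta\triangleq\min\big\{i,\sqrt{\ln(1/\eta)}\big\},\tag{6}$$
which equals $i$ when $\eta=0$.

### B. Random-Filter Noise

Changing $r_p$ translates the record, whereas changing $H_p$ filters it. We therefore look for noise whose distribution is nearly unchanged by filtering.

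Let $n=PM$ and $d=n(n+1)$. On $\mathbb R^n$ we use the norm $\|x\|=\max_p\|x_p\|$, where $x_p\in\mathbb R^M$ are the blocks of $x$. On $\mathbb R^{n+1}$ we use $\|\mathrm{col}\{x,t\}\|=\max\{\|x\|,|t|\}$. Matrices carry the induced norms.

Let $\mathbb G$ be the multiplicative group of formal series $I+\sum_{l\ge1}F_lz^l$, where each $F_l$ is an $(n+1)\times(n+1)$ matrix with zero last row. For any series $F$, let $[F]_N$ be its truncation to degree $N$, and let
$$\|F\|_\rho\triangleq\sum_{l\ge0}\|F_l\|\rho^l .$$
This norm is submultiplicative. For $K\in\mathbb G$, put
$$|K|_\rho\triangleq\max\{\|K-I\|_\rho,\|K^{-1}-I\|_\rho\}.$$
The elements of $\mathbb G$ of degree at most $N$ form an affine space $\mathbb G_N$ of dimension $dN$.

**Definition 3 (Random-filter process).** Fix an integer $N$. Set $\rho_0=1+\mu\nu$, $\rho_j=\rho_0^{\,2^{-j}}$, and $N_j=4^jN$. For $j=0,1,\ldots$, draw independent polynomials $V_j\in\mathbb G_{N_j}$ with Lebesgue densities
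$$f_j(V)\propto\big(\|V\|_{\rho_j}\Lambda_j(V)\big)^{-8dN_j},\qquad\Lambda_j(V)\triangleq\max\big\{2,\|V\|_{\rho_j},\|[V^{-1}]_{N_j}\|_{\rho_j}\big\}.\tag{7}$$
Let $U=V_0V_1V_2\cdots$, and let $e$ be the last basis vector of $\mathbb R^{n+1}$. The broadcast noise $g_i=\mathrm{col}\{g_{m,i}\}_{m=1}^P$ is defined by
$$\mathrm{col}\Big\{(1-z)\sum_{i\ge1}g_iz^i,\ 1\Big\}=U(z)e.\tag{8}$$

When a fixed filter $K$ multiplies $U$, the factor $V_0$ absorbs it up to degree $N_0$ and passes a remainder to $V_1$, and so on. Successive factors have four times as many coefficients. With high probability the remainders shrink by a factor of eight, so the total privacy cost converges.

**Lemma 1 (Approximate invariance).** Fix $s_0>0$. There are constants, which may also depend on $s_0$, such that the following hold for $N\ge C$.

(a) The product $U$ converges almost surely in $\|\cdot\|_1$, and $\mathbb E\|U-I\|_1^2\le C/N^2$. The noise in (8) has zero mean.

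(b) For every $K\in\mathbb G$ with $s=|K|_{\rho_0}\le s_0$ and every event $\mathcal E$,
$$\mathbb P(KU\in\mathcal E)\le e^{32dNs}\,\mathbb P(U\in\mathcal E)+e^{-cN^2}.\tag{9}$$
The last term can be omitted if $\mathcal E$ depends only on coefficients of degree at most $N$.

*Proof.* See Appendix A. ∎

**Theorem 1 (Privacy over an infinite horizon).** Under Assumption 1, for every $N\ge C$, the random-filter process has excess error at most $C/N^2$ at all times. Its infinite record is $(C\Delta N,e^{-cN^2})$-private, and its record at horizon $N$ is $(C\Delta N,0)$-private.

*Proof.* See Appendix B. ∎

The scheme needs coordination among the agents, as does the local construction of [1]. Its randomness can be dealt before any data are seen, and it must be hidden from the observer. The guarantee then covers all messages and all learned models together.

### C. Limits of Additive Noise

The lower bounds use only a small part of the record. We call either of the following sequences a *view* of agent 1:

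1. its models, $x_j=w_{1,j}$;
2. its aggregated incoming messages, $x_j=\sum_{m\ne1}a_{m1}y_{m1,j}$, provided that $g_{11,j}=0$ for all $j$.

The second view is available to an outsider who taps the links entering agent 1. Some proviso of this kind is needed, since a receiver that cancels incoming masks through its own term is simply decrypting its links.

The privacy definition in [1] examines only the outgoing messages of one sender. Our upper bounds cover that observation in the sense of (4). Our lower bounds concern the views above.

**Theorem 2 (Lower bound for every additive scheme).** Let Assumption 1 hold, and suppose $\eta\le\Delta^2$ and $i_\eta\ge C$. Consider an additive scheme with excess error at most $\sigma^2<\infty$ up to horizon $i$, where $\sigma\le e^{c\,i_\eta}$. If a view of agent 1 is $(\epsilon,\eta)$-private at horizon $i$, then
$$\epsilon\ge c\,\Delta\,i_\eta.\tag{10}$$

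*Proof.* See Appendices C and D. ∎

In particular, the pure budget grows at least linearly unless the error is exponentially large in $i$. No cancellation pattern across the graph or across time avoids this.

One might still hope to buy privacy over an infinite horizon by accepting a very large constant error. This fails as soon as the model has two coordinates.

**Theorem 3 (A floor independent of the noise power).** Let Assumption 1 hold with $M\ge2$, and suppose $\eta\le\min\{c,\Delta^2\}$. Consider an additive scheme with finite excess error over the infinite horizon. If the infinite view of agent 1 is $(\epsilon,\eta)$-private, then
$$\epsilon\ge c\,\Delta\sqrt{\ln(1/\eta)}.\tag{11}$$
The constant $c$ does not depend on the size of the excess error.

*Proof.* See Appendices C and E. ∎

### D. The Optimal Trade-off

The upper and lower bounds match.

**Theorem 4 (Optimal privacy budget).** Under Assumption 1, for $0<\Delta\le\sigma\le1$, $0\le\eta\le c\Delta^2$, and $1\le i\le\infty$,
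$$c\,\Delta\Big(\frac1\sigma+i_\eta\Big)\le\epsilon^\star(i,\eta,\sigma)\le C\,\Delta\Big(\frac1\sigma+i_\eta\Big).\tag{12}$$
The upper bound is attained by a broadcast scheme.

*Proof.* See Appendix F. ∎

If adjacent risks were required to have equal Hessians, one could reuse a single Laplacian vector $g$ at every iteration. The record would depend on the $r_p$ only through $\mu r_p+g_p$, which gives a pure budget $O(\Delta/\sigma)$ for all time. The term $\Delta i_\eta$ is thus the price of allowing the gradient difference in (2) to be unbounded.

As an illustration, take $\eta=\Delta^3$ with $\Delta$ small. Any budget $\epsilon\ge C\Delta\sqrt{\ln(1/\Delta)}$ can be maintained forever with excess error $O(\Delta^2/\epsilon^2)$. For $M\ge2$, a budget below $c\Delta\sqrt{\ln(1/\Delta)}$ cannot be maintained with any finite error.

### E. General Risks

For pure privacy, linear growth is also attainable without quadratic structure.

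**Theorem 5 (Pure privacy for smooth strongly convex risks).** Replace Assumption 1 by twice differentiability, $\nu I\le\nabla^2J_p\le\delta I$, and $\|\nabla J_p(0)\|\le1$. For every finite $i$ and $0<\sigma\le1$, there is a broadcast scheme with excess error at most $\sigma^2$ whose record is $(C\Delta i/\sigma,0)$-private.

*Proof.* See Appendix G. ∎

Together with Theorem 2, this shows that the optimal pure budget over this class is $\Theta(\Delta i)$ for fixed $\sigma$ and large $i$.

## IV. Conclusion

We have determined the optimal dependence of the privacy budget on the horizon, the failure probability, the adjacency radius, and the accuracy, for additive perturbations of diffusion with quadratic risks. Linear growth, as in [1], is the correct order for pure privacy. With a positive failure probability, suitably coordinated noise makes the budget independent of the horizon.

We have not determined the optimal dependence of the constants on the step-size, the graph, or the dimension. It also remains open whether Theorem 1 extends to non-quadratic risks or to stochastic gradients. The lower bounds do not apply to methods that alter the recursion, such as clipping or perturbing the risks themselves [10].

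## Appendix A: Proof of Lemma 1

Write $\gamma=\ln\rho_0$.

**One factor.** Fix $j$. Let $\Xi_1,\ldots,\Xi_{N_j}$ be independent matrices with zero last row and density proportional to $e^{-\|\Xi\|}$. Each $\|\Xi_l\|$ is then gamma distributed with shape $d$ and unit scale. Let $\Gamma$ be an independent gamma variable with shape $7dN_j$ and unit scale, and set
$$\widetilde V=I+\Gamma^{-1}\sum_{l=1}^{N_j}\rho_j^{-l}\,\Xi_l\,z^l.$$
Since $\|V\|_{\rho_j}=1+\|V-I\|_{\rho_j}$, the density of $\widetilde V$ is proportional to
$$\int_0^\infty t^{8dN_j-1}e^{-t\|V\|_{\rho_j}}\,dt\ \propto\ \|V\|_{\rho_j}^{-8dN_j}.$$
Accepting $\widetilde V$ with probability $(2/\Lambda_j(\widetilde V))^{8dN_j}$ therefore produces the density (7).

We have $\mathbb E\|\widetilde V-I\|_{\rho_j}=dN_j/(7dN_j-1)\le1/6$. Hence $\|\widetilde V-I\|_{\rho_j}\le1/2$ with probability at least $2/3$. On this event $\Lambda_j(\widetilde V)=2$, by the Neumann series. The overall acceptance probability thus exceeds $1/2$, and
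$$\mathbb P(\Lambda_j(V_j)>t)\le2(2/t)^{8dN_j},\qquad t\ge2.\tag{13}$$
Also $\mathbb E\Gamma^{-2}\le(5dN_j)^{-2}$ and $\mathbb E\|\Xi_l\|^2\le2d^2$. Minkowski's inequality and $\rho_j-1\ge\gamma2^{-j}$ give
$$\big(\mathbb E\|V_j-I\|_1^2\big)^{1/2}\le\sqrt2\cdot\frac{\sqrt2\,d}{5dN_j(\rho_j-1)}\le\frac{2^{-j}}{\gamma N}.\tag{14}$$

**Part (a).** By (14), $\sum_j\|V_j-I\|_1<\infty$ almost surely. The product therefore converges, and
$$\|U-I\|_1\le\prod_j(1+\|V_j-I\|_1)-1.$$
Expanding this product and using independence and Minkowski's inequality,
$$(\mathbb E\|U-I\|_1^2)^{1/2}\le e^{2/(\gamma N)}-1\le C/N.$$
Conjugation by $\mathrm{diag}\{I,-1\}$ preserves products, truncations, norms, and Lebesgue measure. It therefore preserves the law of $U$. It also reverses the sign of the noise, which consequently has zero mean.

**Passing remainders along the product.** Set $K_0=K$ and define
$$V_j'=[K_jV_j]_{N_j},\qquad K_{j+1}=(V_j')^{-1}K_jV_j.$$
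Then $[K_{j+1}]_{N_j}=I$, and
$$KV_0\cdots V_j=V_0'\cdots V_j'K_{j+1}.\tag{15}$$
It follows that $KU=V_0'V_1'\cdots$ almost surely, with coefficientwise convergence.

The filter $K_j$ depends only on $V_0,\ldots,V_{j-1}$. Given these factors, the map $V_j\mapsto V_j'$ is affine and triangular in the coefficients, with unit diagonal. Hence, for every $J$, the map $(V_j)_{j\le J}\mapsto(V_j')_{j\le J}$ is a bijection that preserves Lebesgue measure.

**Size of the remainders.** Put $t_j=\exp(\gamma2^jN/8)$, and take $N$ large enough that $t_0^2\ge32(1+s_0)^2$. If $[F]_{N_j}=0$, then
$$\|F\|_{\rho_{j+1}}\le(\rho_{j+1}/\rho_j)^{N_j}\|F\|_{\rho_j}=t_j^{-4}\|F\|_{\rho_j}.\tag{16}$$
Write $\omega_j=|K_j|_{\rho_j}$, so that $\omega_0=s$. We claim that
$$\omega_j\le s_0\ \text{ and }\ \Lambda_j(V_j)\le t_j\quad\Longrightarrow\quad\omega_{j+1}\le\omega_j/8.\tag{17}$$

The series $Q=K_jV_j-V_j'$ is the part of $(K_j-I)V_j$ above degree $N_j$. By (16), $\|Q\|_{\rho_{j+1}}\le\omega_jt_j^{-3}$.

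Next, $V_j[V_j^{-1}]_{N_j}=I+F$ with $[F]_{N_j}=0$ and $\|F\|_{\rho_j}\le t_j^2$. Thus $\|F\|_{\rho_{j+1}}\le t_j^{-2}\le1/2$. From $V_j^{-1}=[V_j^{-1}]_{N_j}(I+F)^{-1}$ we get $\|V_j^{-1}\|_{\rho_{j+1}}\le2t_j$.

Since $K_{j+1}^{-1}=I-V_j^{-1}K_j^{-1}Q$, we obtain
$$\|K_{j+1}^{-1}-I\|_{\rho_{j+1}}\le\frac{2(1+s_0)\omega_j}{t_j^2}\le\frac{\min\{\omega_j,1\}}{16}.$$
By the Neumann series, $\|K_{j+1}-I\|_{\rho_{j+1}}$ is at most twice this bound. This proves (17).

**Change of density.** Truncation does not increase the norm, and
$$[(V_j')^{-1}]_{N_j}=\big[[V_j^{-1}]_{N_j}K_j^{-1}\big]_{N_j}.$$
Passing from $V_j$ to $V_j'$ therefore increases each of $\|\cdot\|_{\rho_j}$ and $\Lambda_j$ by a factor of at most $1+\omega_j$. Hence
$$f_j(V_j)\le e^{16dN_j\omega_j}f_j(V_j').\tag{18}$$

Let $\mathcal G$ be the event that $\Lambda_j(V_j)\le t_j$ for all $j$. On $\mathcal G$, (17) gives $\omega_j\le8^{-j}s$, so the exponents in (18) sum to at most $32dNs$. For a set $\mathcal S$ determined by finitely many factors, the measure-preserving change of variables yields
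$$\mathbb P\big((V_j')_j\in\mathcal S,\ \mathcal G\big)\le e^{32dNs}\,\mathbb P\big((V_j)_j\in\mathcal S\big).$$
Both sides are finite measures in $\mathcal S$. By the monotone class theorem, the inequality holds for all measurable $\mathcal S$.

By (13) and $t_j\ge4$,
$$\mathbb P(\mathcal G^c)\le\sum_j2t_j^{-4dN_j}=\sum_j2e^{-\gamma d\,8^jN^2/2}\le e^{-cN^2}$$
for $N\ge C$. Since $U$ and $KU$ are the same measurable function of $(V_j)_j$ and $(V_j')_j$, respectively, (9) follows.

Finally, (15) gives $[KU]_N=[V_0'V_1V_2\cdots]_N$. Inequality (18) for $j=0$ holds everywhere with $\omega_0=s$, and $V_0'$ is independent of the later factors. This proves the assertion without the additive term. ∎

## Appendix B: Proof of Theorem 1

Stack the broadcast messages into $y_i\in\mathbb R^n$, and let $r=\mathrm{col}\{r_p\}$. Then $y_0=0$ and
$$y_i=\mathcal By_{i-1}+\mu r+g_i,\qquad\mathcal B=\mathrm{diag}\{I-\mu H_p\}\,(A^{\mathsf T}\otimes I),\qquad\|\mathcal B\|\le1-\mu\nu.$$
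By (8), $\sup_i\|g_i\|\le\|U-I\|_1$. Therefore
$$\sup_{p,i}\|w_{p,i}-\bar w_{p,i}\|\le\|U-I\|_1/(\mu\nu),$$
and Lemma 1(a) gives the error bound.

With $Y(z)=\sum_iy_iz^i$, the recursion reads
$$\mathrm{col}\{(1-z)Y,1\}=S^{-1}Ue,\qquad S=\begin{bmatrix}I-z\mathcal B&-\mu zr\\0&1\end{bmatrix}\in\mathbb G.$$
Since $\|(I-z\mathcal B)^{-1}\|_{\rho_0}\le(\mu\nu)^{-2}$, we have $\|S^{-1}\|_{\rho_0}\le C$. For adjacent risks, $\|S-S'\|_{\rho_0}\le C\Delta$. The filter $K=S(S')^{-1}$ satisfies
$$K-I=(S-S')(S')^{-1},\qquad K^{-1}-I=(S'-S)S^{-1},$$
so $|K|_{\rho_0}\le C\Delta\le C$.

The two records are determined by $S^{-1}Ue$ and $S^{-1}(KU)e$. They are the same causal function of $U$ and of $KU$. Both privacy claims now follow from Lemma 1(b). ∎

## Appendix C: Reduction to a Packing Problem

**Chaining.** Write $X\approx_{\epsilon,\eta}X'$ if
$$\mathbb P(X'\in\mathcal E)\ge e^{-\epsilon}\,\mathbb P(X\in\mathcal E)-\eta$$
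for all $\mathcal E$, and the same holds with $X$ and $X'$ exchanged. Definition 2 implies this relation. Its parameters add along a chain, and it is preserved when one measurable map is applied to both sides.

**Eliminating the other agents.** Put $b_0=1-\mu\nu$ and $b_1=1-\mu\delta$, so that $0<b_1<b_0<1$. Give every agent $p\ne1$ the data $(H_p,r_p)=(\nu I,0)$. For every $p$,
$$w_{p,j}=a_{1p}\psi_{1,j}+b_0\sum_{m\ne1}a_{mp}w_{m,j-1}+\sum_ma_{mp}g_{mp,j}.$$
We denote generating series by capital letters. Iterating the last equation gives
$$W_1=R\,\Psi_1+Z,\qquad R(z)=\sum_{l\ge0}\pi_{l+1}(b_0z)^l,$$
where $Z$ depends on the noise but not on $(H_1,r_1)$. Here $\pi_l$ is the probability of a first return to agent 1 at step $l$, for the chain that moves from $p$ to $m$ with probability $a_{mp}$. We have $\pi_1=a_{11}<1$, and $\pi_l>0$ for some $l\ge2$.

Both views have the form $X=W_1-\alpha\Psi_1$, with $\alpha=0$ or $\alpha=a_{11}$. Moreover,
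$$\Psi_1=z(I-\mu H_1)W_1+\frac{\mu z}{1-z}r_1.$$
Along an eigenvector of $I-\mu H_1$ with eigenvalue $b$, the components of $X$, $Z$, and $r_1$ therefore satisfy
$$(1-G_b)X=Z+\frac{\mu G_b}{b(1-z)}\,r_1,\qquad G_b(z)\triangleq\frac{bz\,(R(z)-\alpha)}{1-\alpha bz}.\tag{19}$$
The coefficients of $G_b$ are nonnegative and nondecreasing in $b$, and $G_{b_0}\ne G_{b_1}$. Since $R\le1$ on $[0,1]$, we have $0<G_b(z)\le z$ on $(0,1)$. Define
$$D=\frac{1-G_{b_0}}{1-G_{b_1}},\qquad\tau=\frac{\mu G_{b_1}}{b_1(1-z)(1-G_{b_1})}.$$
The series $1-D=(G_{b_0}-G_{b_1})/(1-G_{b_1})$ and $\tau$ are nonzero, have nonnegative coefficients, vanish at zero, and converge on $[0,1)$. Thus $D$ is strictly decreasing on $(0,1)$ with values in $(0,1)$, and $\|D\|_{1/2}\le2$.

From now on, $X$ denotes the view under the reference data $(H_1,r_1)=(\nu I,0)$. By (19), other data produce the following views, for $\theta\in[0,1]$ and unit vectors $u$:
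$$(\delta I,\ \theta e_1):\qquad DX+\theta\tau e_1,\tag{20}$$
$$(\nu I+(\delta-\nu)uu^{\mathsf T},\ 0):\qquad\big(I-(1-D)uu^{\mathsf T}\big)X.\tag{21}$$
Linear interpolation joins each of these data to the reference in at most $C/\Delta$ adjacent steps. Up to the horizon, each of (20) and (21) is therefore $\approx_{\bar\epsilon,\bar\eta}X$, where
$$\bar\epsilon=C\epsilon/\Delta,\qquad\bar\eta=C\eta/\Delta\le C\sqrt\eta.\tag{22}$$

**Separated polynomials.** Let $\lambda=D(1/8)<1$, $\ell=D(1/8)-D(1/4)>0$, and $\kappa=\ell/(8\exp(1))$. For $k\ge2$, choose $z_1,\ldots,z_k\in[1/8,1/4]$ so that the values $\lambda_j=D(z_j)$ have equal spacing $\ell/(k-1)$. Let $\mathcal H_k$ consist of the $2^{k^2}$ polynomials
$$h(t)=\sum_{l<k}\theta_lt^l,\qquad\theta_l\in2^{-k}\{0,1,\ldots,2^k-1\}.$$
By Lagrange interpolation, each coefficient of a polynomial of degree less than $k$ is bounded in modulus by its largest modulus at the $\lambda_j$, multiplied by
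$$\sum_{j=1}^k\frac{(2(k-1)/\ell)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(4(k-1)/\ell)^{k-1}}{(k-1)!}\le(2\kappa)^{-k}.$$
Consequently, distinct $h,h'\in\mathcal H_k$ satisfy
$$\max_j|h(\lambda_j)-h'(\lambda_j)|\ge\kappa^k.\tag{23}$$

**Lemma 2 (Packing).** Suppose $O\approx_{\bar\epsilon,\bar\eta}T(O)$ for every map $T$ in some family, with parameters (22). Let $\mathbb P(O\in\mathcal O)\ge1/2$. Suppose that $2^{k^2}$ compositions, each of $L\le C_1k$ maps from the family, send $\mathcal O$ into pairwise disjoint measurable sets. If $k$ exceeds a constant and $2k^2\le\ln(1/\eta)$, then $\epsilon\ge c\Delta k$. The constants may depend on $C_1$.

*Proof.* By chaining, the image of $O$ under each composition is $\approx_{L\bar\epsilon,L\bar\eta}O$. One of the disjoint sets contains $O$ with probability at most $2^{-k^2}$. Hence, for large $k$,
$$\tfrac12e^{-L\bar\epsilon}\le2^{-k^2}+L\bar\eta\le2^{-k^2}+Cke^{-k^2}\le2^{1-k^2}.$$
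This gives $L\bar\epsilon\ge(k^2-2)\ln2$, and the claim follows. ∎

## Appendix D: Proof of Theorem 2

First let $i$ be finite. Let $O$ be the first coordinate of $[X]_i$. Under the reference data the noise-free iterates vanish, so $\mathbb E\|x_j\|\le2\sigma$. By Markov's inequality, the set $\mathcal O=\{F:\|F\|_{1/2}\le4\sigma\}$ contains $O$ with probability at least $1/2$.

By (20), the maps $T_\theta F=[DF+\theta\tau]_i$ satisfy the first hypothesis of Lemma 2. Given $h\in\mathcal H_k$ and $L\ge k$, pad the coefficients of $h$ with zeros. Then
$$T_{\theta_0}\circ\cdots\circ T_{\theta_{L-1}}F=\big[D^LF+\tau\,h(D)\big]_i.\tag{24}$$

At a point $z_j\le1/4$, truncation changes the value of a series by at most $2^{-i}$ times its $\|\cdot\|_{1/2}$ norm. For $F\in\mathcal O$, the value of (24) at $z_j$ therefore differs from $\tau(z_j)h(\lambda_j)$ by at most
$$4\sigma\lambda^L+2^{-i}\big(4\sigma2^L+\tau(1/2)\,2^k\big).\tag{25}$$

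Suppose $\sigma\le e^k$. Choose an integer constant $C_1$ large enough and set $L=C_1k$. Then choose $C_2\ge2$ large enough that (25) is less than $\tau(1/8)\kappa^k/2$ whenever $i\ge C_2k$. The composition (24) now sends $\mathcal O$ into
$$\Big\{F:\ \max_j\big|F(z_j)/\tau(z_j)-h(\lambda_j)\big|<\kappa^k/2\Big\}.$$
These sets are disjoint by (23).

Take $k=\lfloor i_\eta/C_2\rfloor$. Then $i\ge C_2k$ and $2k^2\le\ln(1/\eta)$. With suitable constants in the theorem, $k$ is large and $\sigma\le e^k$. Lemma 2 gives (10). The case $i=\infty$ follows by restricting to arbitrarily large finite horizons. ∎

## Appendix E: Proof of Theorem 3

It suffices to treat $\eta>0$, since pure privacy implies $(\epsilon,\eta)$-privacy for every $\eta>0$. Set $k=\lfloor\sqrt{\ln(1/\eta)/2}\rfloor$. We may assume $\bar\epsilon<k$, since otherwise (11) already holds.

Finite excess error implies that $X(z)$ converges absolutely on $[0,1/4]$ almost surely. Let $O_j\in\mathbb R^2$ consist of the first two coordinates of $X(z_j)$, and let $O=(O_1,\ldots,O_k)$.

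**The vectors are rarely zero.** For each $j$, choose $\theta\in[0,1]$ so that $\theta\tau(z_j)e_1$ is not an atom of $O_j$. This is possible because the atoms are countable. The vector $\lambda_jO_j+\theta\tau(z_j)e_1$ equals this point exactly when $O_j=0$. By (20),
$$0\ge e^{-\bar\epsilon}\,\mathbb P(O_j=0)-\bar\eta.$$
The probability that some $O_j$ vanishes is thus at most $ke^k\bar\eta\le Cke^{k-k^2}\le1/4$.

**Choice of coordinates.** Define the slope of a planar vector as its first coordinate divided by its second. In a uniformly random orthonormal basis, a fixed nonzero vector has a standard Cauchy slope. This slope exceeds $4k$ in modulus with probability at most $1/(4k)$. By averaging, there is a fixed basis in which the set
$$\mathcal O=\{\text{all }k\text{ vectors have a well-defined slope of modulus at most }4k\}$$
contains $O$ with probability at least $1/2$. This set does not involve the scale of the noise.

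**Action on slopes.** In that basis, apply (21) with $u=(1,-t)/\sqrt{1+t^2}$. The resulting map $T_t$ multiplies the $j$th vector by $I-(1-\lambda_j)uu^{\mathsf T}$. Direct calculation shows that it sends a slope $\xi$ to
$$\xi'=t+\frac{\lambda_j(\xi-t)}{1+\chi},\qquad\chi=\frac{(1-\lambda_j)\,t\,(\xi-t)}{1+t^2}.$$
For $t=0$, this is $\xi'=\lambda_j\xi$.

If $|\xi|,|t|\le a\le1/2$, then $|\chi|\le2(1-\lambda_j)a^2$, so $1+\chi\ge\max\{\lambda_j,1/2\}$. It follows that $\xi'$ lies between $t$ and $\xi$, and
$$|\xi'-\lambda_j\xi-(1-\lambda_j)t|\le8a^3.\tag{26}$$

**Packing.** Set $a=\kappa^k$. Starting in $\mathcal O$, apply $T_0$ a fixed number of times, at most $Ck$, so that every slope has modulus at most $a^3$. Given $h\in\mathcal H_k$, next apply $T_{a\theta_{k-1}},\ldots,T_{a\theta_0}$ in this order. The slopes remain in $[-a,a]$. By (26), the final slopes $\xi_j$ satisfy
$$\Big|\frac{\xi_j}{a(1-\lambda_j)}-h(\lambda_j)\Big|\le\frac{(8k+1)a^2}{1-\lambda}<\frac{\kappa^k}{2}$$
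for large $k$. By (23), different polynomials lead to disjoint sets. Lemma 2 gives $\epsilon\ge c\Delta k$, which is (11). ∎

## Appendix F: Proof of Theorem 4

**Upper bound.** There is nothing to prove if $i_\eta=\infty$. Otherwise, apply Theorem 1 with $N=\lceil C(1/\sigma+i_\eta)\rceil$ for a sufficiently large $C$. The excess error is then at most $\sigma^2$. If $i_\eta=i$, then $N\ge i$ and the pure guarantee applies. Otherwise $e^{-cN^2}\le\eta$.

**Lower bound.** Choose $p$ with $a_{1p}>0$, and let $v$ be the first coordinate of $w_{p,1}$ when all $r_m=0$. Then $\mathbb Ev^2\le\sigma^2$. Changing $r_1$ to $\Delta e_1$ shifts $v$ by $t=a_{1p}\mu\Delta$. Thus $v\approx_{\epsilon,\eta}v+t$, and chaining translations gives $v\approx_{L\epsilon,L\eta}v+Lt$.

Take $L=\lceil7\sigma/t\rceil\le C\sigma/\Delta$. By Chebyshev's inequality,
$$\mathbb P(|v|\le3\sigma)\ge8/9,\qquad\mathbb P(|v+Lt|\le3\sigma)\le1/9.$$
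The condition on $\eta$ ensures $L\eta\le1/9$. Hence $e^{L\epsilon}\ge4$, so $\epsilon\ge c\Delta/\sigma$.

If $i_\eta$ exceeds the constant in Theorem 2, that theorem also gives $\epsilon\ge c\Delta i_\eta$. Otherwise $i_\eta\le C/\sigma$. In both cases (12) follows. ∎

## Appendix G: Proof of Theorem 5

Collect the broadcast noise into $g=(g_1,\ldots,g_i)\in\mathbb R^{ni}$, with norm $\|g\|=\max_j\|g_j\|$. Let $s=\mu\nu\sigma$, and give $g$ the density
$$f(g)\propto(s+\|g\|)^{-8ni}.$$
As in Appendix A, $g$ has the law of $s\,\Xi/\Gamma$. Here $\Xi$ has density proportional to $e^{-\|\Xi\|}$ on $\mathbb R^{ni}$, and $\Gamma$ is an independent gamma variable with shape $7ni$. Therefore $\mathbb E\|g\|^2\le s^2$.

Each map $w\mapsto w-\mu\nabla J_p(w)$ is a contraction with factor $1-\mu\nu$. Consequently,
$$\|w_{p,j}-\bar w_{p,j}\|\le\frac{\|g\|}{\mu\nu},\qquad\|w_{p,j}\|\le\frac{\mu+\|g\|}{\mu\nu}.\tag{27}$$
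The first inequality gives the error bound.

A record $y$ determines all the models. Under given risks it also determines the noise $g(y)$, through a triangular bijection with unit Jacobian. The density of the record is thus $f(g(y))$.

Let $g'(y)$ be the noise that explains the same record under adjacent risks. By (2) and (27),
$$\|g'(y)-g(y)\|\le\mu\Delta\Big(1+\max_{p,\,j<i}\|w_{p,j}\|\Big)\le\frac{C\Delta}{s}\big(s+\|g(y)\|\big).$$
Hence, for every $y$,
$$\frac{f(g(y))}{f(g'(y))}\le\Big(1+\frac{C\Delta}{s}\Big)^{8ni}\le e^{C\Delta i/\sigma}.\qquad∎$$
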